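# Sharp Unions of Hybrid Cones with Shared Norm Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hybrid Cone encodes a union of convex sets through binary generators, linear constraints and norm constraints. It is sharp if relaxing the binary generators gives the convex hull. The known sharp union keeps every norm constraint of every operand, so $L$ ellipsoids produce $L$ second-order cones. We ask how many non-polyhedral norm constraints sharpness requires when generators and linear constraints are not counted.

The answer depends on the contact number $m$, the largest number of non-polytopic operands that meet one supporting hyperplane of the hull. For almost all positions of the operands in $\mathbb R^n$, $m\le n$. If $L$ compact operands use one Euclidean cone each, their union has an explicit sharp representation with $T(m,L)=O(m^2\log L)$ cones, where $T(m,L)$ is the minimum length of a superimposed code for group testing. This is exactly the worst case when $n\ge2m$ and polytopic operands are also allowed. If the operands are moreover smooth, then $m$ cones suffice for every $L$. This is exactly the worst case for ellipsoids when $n\ge5$ or $n>m$. In particular, any number of generically placed ellipsoids can share $n$ cones, and $n-1$ are necessary on an open set of families. We apply the results to reachable sets of switched systems with invertible modes and generic offsets.

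## 1 Introduction

Reachability analysis and set-based estimation apply the same set operations many times, so the growth caused by each operation determines how long a representation remains usable. Constrained zonotopes (Scott et al., 2016) and Constrained Convex Generators (Silvestre, 2022) describe convex sets as affine images of constrained generators. Hybrid Zonotopes (Bird et al., 2023) add binary generators to describe unions. Glunt et al. (2025) studied which operations keep these descriptions sharp.

Silvestre (2026) combined binary generators with norm constraints in the Hybrid Cone representation. His sharp union adds one binary generator and no continuous generators or equalities, and he shows that this overhead is minimal. The norm constraints of the operands, however, all pass to the result. The same happens in the perspective formulations of disjunctive programming (Balas, 1985; Ceria and Soares, 1999). Since these constraints are what separates a Hybrid Cone from a Hybrid Zonotope, it is natural to ask whether they must accumulate.

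The savings that we know of either give up sharpness or require operands of related shapes. Del Pia and Poskin (2018) characterize the mixed-integer sets that can be written with one ellipsoidal constraint, with no requirement on the relaxation. Vielma (2019) obtains a single nonlinear constraint for translated and scaled copies of one set. Conforti et al. (2020) prove the optimality of Balas' formulation, but for polytopes and in terms of auxiliary variables. Obstructions to conic representations have been derived from cone factorizations (Gouveia et al., 2013; Fawzi, 2019; Averkov, 2019; Saunderson, 2020). They do not count the nonlinear constraints of a representable set when linear constraints are free.

This paper shows that operands of unrelated shapes can share their cones, and determines how many are needed. For operands with one Euclidean cone each, the results are as follows.

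| Operands | Cones that suffice | Cones that can be necessary |
|---|---|---|
| $L$ sets and any polytopes, contact number $m$ | $T(m,L)$ | $T(m,L)$ if $n\ge2m$ |
| smooth sets, contact number $m$ | $m$ | $m$ if $n\ge5$ or $n>m$ |
| $L$ sets in generic position, fixed $n\ge4$ | $O(\log L)$ | $\log_2L$ |
| ellipsoids in generic position | $n$ | $n-1$ |

The upper bounds use only Euclidean cones. The lower bounds allow $p$-norm cones of any dimension.

The construction starts from the folding that Ben-Tal and Nemirovski (2001) introduced to approximate a second-order cone by a polyhedron. We keep the thin cone that remains after folding, and impose it on a sum of vectors coming from several operands. An operand can then violate its own constraint slightly, but only in proportion to the weights of the operands it shares with. If those lie away from the supporting hyperplane in question, their weight costs more than the violation gains, and the relaxation stays exact.

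Sections 2 and 3 state the problem and prepare the operands. Sections 4 and 5 construct the unions for general and for smooth operands. Section 6 proves the lower bounds, and Section 7 treats switched systems.

## 2 Problem Formulation

We take $n\ge2$. We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^n$, and $h_{\mathcal A}(u)=\max_{x\in\mathcal A}u^\top x$. Ellipsoids have nonempty interior.

### 2.1 Hybrid Cones and curved constraints

**Definition 1** (Silvestre, 2026). A *Hybrid Cone* is a set
$$\mathcal{HC}=\{G\xi+c:\ A\xi=b,\ \ \|S_i\xi\|_{p_i}+h_i^\top\xi\le d_i\ (i\in[N_g]),\ \ E\xi\in\{-1,1\}^{n_b}\},$$
where the $S_i$ select continuous generators and $E$ selects the binary ones. Its relaxation $\operatorname{relax}(\mathcal{HC})$ replaces $\{-1,1\}$ by $[-1,1]$. It is *sharp* if $\operatorname{relax}(\mathcal{HC})=\operatorname{conv}(\mathcal{HC})$.

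We call a constraint *curved* if $1<p_i<\infty$. All other constraints are polyhedral.

A norm of an affine expression fits Definition 1 once the expression is copied into new generators. Linear inequalities on bounded generators can be turned into equalities with scaled slack generators, which all fit in one $\ell_\infty$ constraint. A construction below with $N$ curved constraints can therefore be written with $N_g\le N+1$.

### 2.2 Leaves and their contact number

An *$r$-cone description* of a nonempty set $\mathcal A\subset\mathbb R^n$ is an identity
$$\mathcal A=\{\pi(\xi):\ \xi\in\mathcal P,\ \ \|y_\ell(\xi)\|\le s_\ell(\xi)\ (\ell\in[r])\},\tag{1}$$
where $\mathcal P$ is a polytope and $\pi,y_\ell,s_\ell$ are affine. Ellipsoids have one-cone descriptions. So do their affine images, their sums with polytopes and their nonempty intersections with polytopes.

**Assumption 1.** The operands are $L$ sets $\mathcal X_1,\dots,\mathcal X_L$ with $r$-cone descriptions, called *leaves*, and possibly finitely many polytopes.

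Let $\mathcal U$ be the union of all operands and let $\mathcal K=\operatorname{conv}\mathcal U$. The *gap* of a compact set $\mathcal A\subseteq\mathcal K$ is the continuous function $g_{\mathcal A}=h_{\mathcal K}-h_{\mathcal A}\ge0$ on $\mathbb S$.

**Definition 2.** The *contact number* of the operands is $\max_{u\in\mathbb S}\#\{i\in[L]:g_{\mathcal X_i}(u)=0\}$.

**Proposition 1** (Generic position). *For all $(z_1,\dots,z_L)$ outside a set of measure zero, the translated leaves $\mathcal X_i+z_i$ have contact number at most $n$.*

*Proof.* Fix $n+1$ leaves. If $h_{\mathcal X_i+z_i}(u)=t$ for all of them, then $z_i=w_i+(t-h_{\mathcal X_i}(u))u$ with $w_i\perp u$. The tuples $(u,t,(w_i))$ form a manifold of dimension
$$(n-1)+1+(n+1)(n-1)=n(n+1)-1.$$
Their map to $(z_i)\in\mathbb R^{n(n+1)}$ is locally Lipschitz, so its image has measure zero. There are finitely many choices of $n+1$ leaves. ∎

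**Lemma 1** (Near contacts). *For finitely many continuous functions $g_j\ge0$ on $\mathbb S$, there is $\delta>0$ such that, for each $u$, the functions with $g_j(u)<\delta$ have a common zero.*

*Proof.* If the functions indexed by $J$ have no common zero, then $\min_u\max_{j\in J}g_j(u)>0$. Take $\delta$ below all these minima. ∎

### 2.3 Cover-free families

**Definition 3.** $T(m,L)$ is the least $N$ for which there are sets $F_1,\dots,F_L\subseteq[N]$ with
$$F_i\not\subseteq\bigcup_{j\in I\setminus\{i\}}F_j\qquad\text{whenever } i\in I\subseteq[L],\ |I|\le m.\tag{2}$$

These are the $(m-1)$-cover-free families, or superimposed codes, of Kautz and Singleton (1964). We call the elements of $[N]$ *colours*. Clearly $T(m,L)\le L$. For $m,L\ge2$, the standard bounds are
$$\log_2L\le T(m,L)\le\lceil e\,m^2\ln L\rceil.\tag{3}$$
The first holds because the $F_i$ are distinct. For the second, put each colour in each set independently with probability $1/m$. It suffices to check at most $L^m$ of the conditions (2), and each fails with probability less than $e^{-N/(em)}$.

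## 3 Generator Descriptions and Folding

For $1<p<\infty$, let $\mathcal L_p=\{(y,s):\|y\|_p\le s\}$. Strict convexity of the norm gives the following property.

**(SC)** The sum of two nonzero, nonproportional vectors of $\mathcal L_p$ lies in its interior.

**Lemma 2** (Strict feasibility). *Let $\mathcal R\ne\emptyset$ be defined by finitely many linear and curved constraints. Some of the curved constraints can be replaced by linear ones, without changing $\mathcal R$, so that all the remaining ones hold strictly at one point of $\mathcal R$.*

*Proof.* If a curved constraint is tight on all of $\mathcal R$, its argument ranges over a convex subset of the boundary of $\mathcal L_p$. By (SC), this subset lies in a ray of $\mathcal L_p$. Replace the constraint by membership in that ray. Each remaining constraint is strict at some point of $\mathcal R$, and we average these points. ∎

From now on, descriptions (1) are normalized as follows. We apply Lemma 2 and restore the count $r$ with trivial constraints $\|0\|\le1$. We add $s_\ell\ge0$ to $\mathcal P$ and rescale so that $s_\ell\le1$ on $\mathcal P$. Finally, we pad all $y_\ell$ with zeros to a common dimension $d\ge2$.

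**Lemma 3** (Error bound). *There is $C>0$ such that, if $\xi\in\mathcal P$, $e\ge0$ and $\|y_\ell(\xi)\|\le s_\ell(\xi)+e$ for all $\ell$, then*
$$u^\top\pi(\xi)\le h_{\mathcal A}(u)+Ce\qquad\text{for all }u\in\mathbb S.$$

*Proof.* Let $\xi^\circ\in\mathcal P$ satisfy all norm constraints with slack at least $\rho>0$. The point $(\rho\xi+e\xi^\circ)/(\rho+e)$ is feasible. Its image lies within distance $e\operatorname{diam}\pi(\mathcal P)/\rho$ of $\pi(\xi)$. ∎

The next lemma adapts the folding of Ben-Tal and Nemirovski (2001), written with the reflection relations of Kaibel and Pashkovich (2011).

**Lemma 4** (Folding). *For $0<\gamma\le1$ there is a polyhedral cone $\mathcal F_\gamma$ of triples $(y,s,\eta)\in\mathbb R^d\times\mathbb R_{\ge0}\times\mathbb R^d$, described with $O(d\log(d/\gamma))$ auxiliary variables and linear constraints, such that:*

*(a) if $\|y\|\le s$, then $(y,s,\eta)\in\mathcal F_\gamma$ for some $\eta$ with $\|\eta\|=s$;*

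*(b) every triple satisfies $\|y\|\le\|\eta\|\le(1+\gamma)s$;*

*(c) any two triples satisfy $\eta^\top\eta'\ge(1-\gamma)\|\eta\|\,s'$.*

*Proof.* For a unit vector $a$, a *step* from $v$ to $v'$ is the polyhedral relation
$$v'-v\in\mathbb Ra,\qquad a^\top v'\ge|a^\top v|.$$
It implies $\|v'\|\ge\|v\|$. The choice with equality, which we call the *fold*, preserves the norm and reflects $v$ exactly when $a^\top v<0$.

Put $\theta_t=\pi/2^{t+1}$. Let $M\ge1$ be least with $\kappa:=d\sin^2\theta_M\le\gamma/3$. Start from a vector $w$ with $w_j\ge|y_j|$ for all $j$. For $j=2,\dots,d$ in turn, perform $M$ steps with
$$a=\sin\theta_t\,\mathbf e_1-\cos\theta_t\,\mathbf e_j,\qquad t=1,\dots,M.$$
Call the last vector $\eta$ and require
$$(1-\kappa)s\le\eta_1\le s,\qquad 0\le\eta_j\le s\sin\theta_M\quad(j\ge2).\tag{4}$$

For (a), choose $w$ with $\|w\|=s$ and always fold. In the $(\mathbf e_1,\mathbf e_j)$-plane, the $t$-th fold takes a polar angle in $[0,2\theta_t]$ to one in $[0,\theta_t]$. Hence $\eta\ge0$, $\|\eta\|=s$ and $\eta_j\le s\sin\theta_M$ for $j\ge2$. It follows that $\eta_1\ge s\sqrt{1-\kappa}$, so (4) holds.

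For (b), norms do not decrease along the steps, and (4) gives $\|\eta\|\le(1+\kappa)s$. For (c), (4) gives
$$\eta^\top\eta'\ge(1-\kappa)^2ss'\ge(1-\kappa)^3\|\eta\|s'\ge(1-\gamma)\|\eta\|s'.\qquad∎$$

## 4 Sharp Union with Shared Cones

We first give the construction in a form that serves both upper bounds.

Write each leaf as the convex hull of finitely many *pieces* $\mathcal A_j$ with $r$-cone descriptions. Give each such piece a nonempty colour set $F_j\subseteq[N]$. Each polytopic operand is a single uncoloured piece, with $F_j=\emptyset$ and no norm constraints.

Label the operands by distinct vertices of $\{-1,1\}^{n_b}$, as in logarithmic formulations of disjunctions (Vielma and Nemhauser, 2011). Let $v_j$ be the label of the operand to which piece $j$ belongs.

The generators are weights $\lambda_j$, vectors $\xi_j$ and $\eta_{j\ell}$, the auxiliary variables of Lemma 4, and a binary vector $\sigma$. Let $x_j,y_{j\ell},s_{j\ell}$ denote the affine maps of piece $j$ evaluated at $\xi_j$, with their constant terms multiplied by $\lambda_j$. Define $\mathcal{HC}$ as the set of points $x=\sum_jx_j$ subject to
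$$\lambda\ge0,\qquad\sum_j\lambda_j=1,\qquad\xi_j\in\lambda_j\mathcal P_j,\qquad\sum_j\lambda_jv_j=\sigma\in\{-1,1\}^{n_b},\tag{5}$$
$$(y_{j\ell},s_{j\ell},\eta_{j\ell})\in\mathcal F_\gamma\qquad(j\text{ coloured},\ \ell\in[r]),\tag{6}$$
$$\Big\|\sum_{j:\,a\in F_j}\eta_{j\ell}\Big\|\le\sum_{j:\,a\in F_j}s_{j\ell}\qquad(a\in[N],\ \ell\in[r]).\tag{7}$$
Only the $rN$ constraints (7) are curved. Let $C$ be a constant for which Lemma 3 holds for all coloured pieces.

**Proposition 2** (Shared cones).

*(i) If different pieces of the same leaf have disjoint colour sets, then $\mathcal{HC}=\mathcal U$.*

*(ii) For $\delta>0$, let $\mathcal N(u)$ be the set of coloured pieces with $g_{\mathcal A_j}(u)<\delta$. Suppose that for every $u\in\mathbb S$ this set has at most $m$ elements, each of which has a colour that no other element has. If $\gamma\le\delta/((m+1)C)$, then $\operatorname{relax}(\mathcal{HC})=\mathcal K$.*

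*Proof.* Every point of $\mathcal A_j$ belongs to $\mathcal{HC}$: take $\lambda_j=1$ and $\sigma=v_j$, use Lemma 4(a), and set the generators of the other pieces to zero. Note also that $0\le s_{j\ell}\le\lambda_j$. Since $\mathcal P_j$ is bounded, $\lambda_j=0$ forces $\xi_j=0$, $x_j=0$ and $\eta_{j\ell}=0$.

(i) A binary $\sigma$ is a vertex of the cube, so (5) forces $\lambda_j=0$ unless $v_j=\sigma$. Only the pieces of one operand remain. If it is a leaf, each of its pieces is alone in the constraints (7) of its colours, and therefore $\|y_{j\ell}\|\le\|\eta_{j\ell}\|\le s_{j\ell}$. Thus $x_j\in\lambda_j\mathcal A_j$, and $x$ lies in that operand. Conversely, the points attained with this $\sigma$ form a convex set containing all its pieces, hence the whole operand.

(ii) The relaxation is convex and contains all pieces, so it contains $\mathcal K$. For the other inclusion, take a feasible point of the relaxation and fix $u\in\mathbb S$. Let $\lambda'$ be the total weight of the coloured pieces outside $\mathcal N(u)$. For a coloured piece, define its violation
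$$e_j=\max_\ell\,\max\{0,\ \|y_{j\ell}\|-s_{j\ell}\}.$$
Lemma 4(b) gives $e_j\le\gamma\lambda_j$. The violations outside $\mathcal N(u)$ therefore sum to at most $\gamma\lambda'$.

Now let $j\in\mathcal N(u)$, and let $a\in F_j$ be a colour that no other element of $\mathcal N(u)$ has. Fix $\ell$. Let $\bar\eta$ and $\bar s$ be the sums of $\eta_{i\ell}$ and $s_{i\ell}$ over the pieces $i\ne j$ with $a\in F_i$. These pieces lie outside $\mathcal N(u)$, so $\bar s\le\lambda'$. If $\eta_{j\ell}\neq0$, then (7), the Cauchy–Schwarz inequality and Lemma 4(c) give
$$s_{j\ell}+\bar s\ \ge\ \frac{\eta_{j\ell}^\top(\eta_{j\ell}+\bar\eta)}{\|\eta_{j\ell}\|}\ \ge\ \|\eta_{j\ell}\|+(1-\gamma)\bar s.$$
Hence $\|y_{j\ell}\|\le\|\eta_{j\ell}\|\le s_{j\ell}+\gamma\lambda'$, which also holds if $\eta_{j\ell}=0$. Thus $e_j\le\gamma\lambda'$, and all violations together sum to at most $(m+1)\gamma\lambda'$.

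Apply Lemma 3 to $\xi_j/\lambda_j$ for each coloured piece with $\lambda_j>0$. Summing over all pieces gives
$$u^\top x\le\sum_j\lambda_jh_{\mathcal A_j}(u)+C(m+1)\gamma\lambda'\le h_{\mathcal K}(u)-\delta\lambda'+C(m+1)\gamma\lambda'\le h_{\mathcal K}(u).$$
As $u$ was arbitrary, $x\in\mathcal K$. ∎

**Theorem 1** (Sharp union, general leaves). *Under Assumption 1, if the contact number is at most $m$, then $\mathcal U$ is a sharp Hybrid Cone with $r\,T(m,L)$ curved constraints, all Euclidean.*

*More precisely, let $\delta>0$ be such that in each direction at most $m$ leaves have gap below $\delta$, and put $\gamma=\min\{1,\delta/((m+1)C)\}$. Beyond (5), the representation uses $O(rLd\log(d/\gamma))$ continuous generators and linear constraints.*

*Proof.* Such a $\delta$ exists by Lemma 1. Use each leaf as a single piece, with colour sets satisfying (2). Both parts of Proposition 2 apply. The count follows from Lemma 4 and $T(m,L)\le L$. ∎

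**Remark 1.** Giving every leaf the same colour still satisfies part (i), so $r$ cones always suffice for an exact union. Every further cone is a cost of sharpness.

**Remark 2.** The codes of Kautz and Singleton (1964) provide explicit colour sets. For example, take the graphs of the polynomials of degree at most five over the field with 11 elements. Each graph has 11 points and two graphs share at most five, so $T(3,11^6)\le121$. Thus more than 1.7 million generically placed one-cone leaves in $\mathbb R^3$ can share 121 cones.

## 5 Sharp Union of Smooth Leaves

A leaf is *smooth* if it has nonempty interior and a unique outer unit normal at each boundary point. The normal then depends continuously on the point. For such leaves, the dependence on $L$ can be removed by letting the colour change along the boundary.

Let $\Delta$ be the simplex of probability vectors on $[m]$. We use the following result of Bárány, Shlosman and Szűcs (1981, Lemma 1); see also Blagojević and Ziegler (2017, Theorem 3.4).

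> For $1\le t\le m$, the space of $t$-tuples of points of $\Delta$ with pairwise disjoint supports is nonempty and $(m-t-1)$-connected.

**Lemma 5** (Continuous colouring). *If the contact number is at most $m$, there are continuous maps $p_1,\dots,p_L:\mathbb S\to\Delta$ such that $p_i(u)$ and $p_j(u)$ have disjoint supports whenever $i\ne j$ and $g_{\mathcal X_i}(u)=g_{\mathcal X_j}(u)=0$.*

*Proof.* Take $\delta$ from Lemma 1 for the gaps of the leaves, and put $w_i(u)=\max\{0,1-g_{\mathcal X_i}(u)/\delta\}$. Then $w$ maps $\mathbb S$ continuously into the cubical complex
$$\mathcal Q=\{w\in[0,1]^L:\ w\text{ has at most }m\text{ nonzero entries}\}.$$
An open cell of $\mathcal Q$ is specified by the set $I$ of entries equal to 1 and the set $J$ of entries in $(0,1)$. Its dimension is $|J|\le m-|I|$.

Let $\mathcal H_I\subseteq\Delta^L$ consist of the tuples whose entries indexed by $I$ have pairwise disjoint supports. It is convex if $I=\emptyset$. Otherwise it is the product of the space above with simplices. In both cases it is nonempty and $(m-|I|-1)$-connected.

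We construct a continuous map $\mathcal Q\to\Delta^L$ that sends each cell $(I,J)$ into $\mathcal H_I$, by induction on the dimension. Each vertex goes to any point of its $\mathcal H_I$. For a cell of positive dimension, the boundary cells have $I'\supseteq I$, so they are already mapped into $\mathcal H_{I'}\subseteq\mathcal H_I$. This boundary is a sphere of dimension $|J|-1\le m-|I|-1$. The map therefore extends over the cell within $\mathcal H_I$.

Composing with $w$ gives $(p_1,\dots,p_L)$, because a zero gap means $w_i=1$. ∎

**Theorem 2** (Sharp union, smooth leaves). *Under Assumption 1, if all leaves are smooth and the contact number is at most $m$, then $\mathcal U$ is a sharp Hybrid Cone with $rm$ curved constraints, all Euclidean.*

*Proof.* Let $\nu_i(x)$ be the outer unit normal of $\mathcal X_i$ at $x$. For $a\in[m]$, define the compact sets
$$Z_{ia}=\{x\in\partial\mathcal X_i:\ p_{ia}(\nu_i(x))\ge1/m\},\qquad Z^0_{ia}=\{x\in\partial\mathcal X_i:\ p_{ia}(\nu_i(x))=0\}.$$

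The set $\operatorname{conv}Z_{ia}$ does not meet $Z^0_{ia}$. Indeed, suppose a boundary point $x$ is a convex combination, with positive weights, of points of $Z_{ia}$. Those points lie in the supporting hyperplane at $x$. By smoothness they have the same normal as $x$, so $x\in Z_{ia}$.

For each nonempty $Z_{ia}$ we can therefore choose a polytope $\Pi_{ia}\supseteq Z_{ia}$ that misses $Z^0_{ia}$. Take the piece $\mathcal A_{ia}=\mathcal X_i\cap\Pi_{ia}$ with colour set $\{a\}$. It has an $r$-cone description. The pieces of $\mathcal X_i$ have different colours. They cover $\partial\mathcal X_i$, so their convex hull is $\mathcal X_i$.

If $\mathcal A_{ia}$ has zero gap at $u$, then so does $\mathcal X_i$, and $\mathcal A_{ia}$ contains a boundary point of $\mathcal X_i$ with normal $u$. Hence $p_{ia}(u)>0$. By Lemma 5, the pieces with zero gap at $u$ have distinct colours, and so there are at most $m$ of them. Lemma 1, applied to the gaps of the pieces, now supplies the $\delta$ required in Proposition 2. ∎

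**Corollary 1.** *For almost all translations of $L\ge2$ leaves in $\mathbb R^n$, their union has a sharp representation with at most $r\lceil e\,n^2\ln L\rceil$ curved constraints. If the leaves are smooth, $rn$ suffice. For ellipsoids, $n$ suffice.*

*Proof.* Combine Proposition 1 with (3) and Theorems 1 and 2. ∎

Unlike Theorem 1, Theorem 2 gives no bound on the number of linear constraints.

## 6 Minimal Number of Cones

Consider any sharp Hybrid Cone for $\mathcal U$, and apply Lemma 2 to its relaxation. This gives
$$\mathcal K=\{\pi(\xi):\ \varphi_b(\xi)\ge0\ (b\in B),\ \ \alpha_\ell(\xi)\in\mathcal L_{p_\ell}\ (\ell\in[N])\},$$
where $B$ is finite, all maps are affine, and $N$ is at most the number of curved constraints. We include the constant 1 among the $\varphi_b$.

Slater's condition holds for the curved constraints, and linear constraints do not need it. By conic duality, every affine function $f\ge0$ on $\mathcal K$ therefore satisfies an identity
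$$f(\pi(\xi))=\sum_b\mu_b\varphi_b(\xi)+\sum_\ell\beta_\ell^\top\alpha_\ell(\xi),\qquad\mu_b\ge0,\quad\beta_\ell\in\mathcal L_{p_\ell}^*.\tag{8}$$
This is the cone factorization of Gouveia et al. (2013). At a feasible $\xi$, every term of (8) is nonnegative. By (SC), a nonzero $\beta_\ell$ vanishes on at most one ray of $\mathcal L_{p_\ell}$.

### 6.1 General leaves

The next proof recovers a cover-free family from an arbitrary sharp representation. Its use of neighbourly points and of the faces of the cones follows Fawzi (2019) and Saunderson (2020).

**Theorem 3** (Optimality of Theorem 1). *Let $1\le m\le L$ and $n\ge2m$. There are $L$ leaves in $\mathbb R^n$ with one-cone descriptions such that:*

*(i) every sharp Hybrid Cone for their union has at least $T(m,L)$ curved constraints, and this remains true after any sufficiently small translations of the individual leaves;*

*(ii) after at most one polytope is added, the contact number is $m$ and the same lower bound holds.*

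*Proof.* **The leaves.** Let $\omega(t)=(t,t^2,\dots,t^{2m},0,\dots,0)$ and
$$x_i(s)=\omega(i)+s\,\omega'(i)+\tfrac12s^2\omega''(i),\qquad\mathcal X_i=\operatorname{conv}\{x_i(s):|s|\le\varepsilon\}.$$
Each leaf is an affine image of $\{(s,t):s^2\le t\le\varepsilon^2\}$, so it has a one-cone description.

A polynomial $\psi$ of degree at most $2m$ defines an affine function $f_\psi$ of the first $2m$ coordinates by $f_\psi(\omega(t))=\psi(t)$. It satisfies
$$f_\psi(x_i(s))=\psi(i)+s\psi'(i)+\tfrac12s^2\psi''(i).$$
For $I\subseteq[L]$ with $|I|=m$, let $f_I$ correspond to $\prod_{j\in I}(t-j)^2$. For $i\in I$, $f_I(x_i(s))$ is a positive multiple of $s^2$. Fix $\varepsilon$ so small that every $f_I$ is at least $1/2$ on the leaves outside $I$.

**The polytope.** If $L=m$, none is needed. Otherwise, let $\mathcal P$ be the part of a box where every $f_I$ is at least $1/(4m+4)$, the box containing all leaves in its interior. At the average of $m+1$ points from distinct leaves, every $f_I$ is at least $1/(2m+2)$. This average is thus interior to $\mathcal P$. Once $\mathcal P$ is added, no supporting hyperplane of the hull can meet $m+1$ leaves. The hyperplane $f_I=0$ meets $m$ leaves, so the contact number is $m$.

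**Moving the contact points.** Let $z_i$ be the translations, with $z=0$ in case (ii). Given $I$ and numbers $(\tau_i)_{i\in I}$, we seek $f=f_I+f_\psi$ with $\deg\psi\le2m-1$ such that $s\mapsto f(x_i(s)+z_i)$ has a double root at $\tau_i$ for each $i\in I$.

These are $2m$ linear equations in $2m$ unknowns. At $(\tau,z)=0$ they read $\psi(i)=\psi'(i)=0$, a nonsingular Hermite interpolation problem. For small $(\tau,z)$ there is therefore a solution $f$ close to $f_I$. Hence there is $\varepsilon'\in(0,\varepsilon)$ such that, for small $z$, every $I$ and all $|\tau_i|<\varepsilon'$,
$$f\ge0\text{ on }\mathcal K,\qquad f(x_i(s)+z_i)=c_i(s-\tau_i)^2\ \text{ with }c_i>0\quad(i\in I).\tag{9}$$
In case (ii) we use here that $f_I$ is bounded away from zero on the compact set $\mathcal P$.

**The cover-free family.** For $|s|<\varepsilon'$, choose a feasible $\xi_i(s)$ with $\pi(\xi_i(s))=x_i(s)+z_i$. By repeated use of the pigeonhole principle, each $i$ has an infinite set $\Sigma_i$ of parameters on which:

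- each $\varphi_b(\xi_i(s))$ is always zero or always positive;
- for each $\ell$, the vectors $\alpha_\ell(\xi_i(s))$ are all zero, or all positive multiples of one nonzero vector, or nonzero and pairwise nonproportional.

Let $F_i\subseteq[N]$ be the set of $\ell$ for which the last alternative holds. We verify (2). It suffices to consider $|I|=m$.

Fix $i\in I$ and distinct $\tau_i,\tau_i'\in\Sigma_i$. For $j\in I\setminus\{i\}$, choose $\tau_j\in\Sigma_j$ such that $\alpha_\ell(\xi_j(\tau_j))$ is not proportional to $\alpha_\ell(\xi_i(\tau_i))$ for any $\ell\in F_i\cap F_j$. This excludes only finitely many values.

Apply (8) to the function $f$ in (9). All terms vanish at $\xi_j(\tau_j)$ for every $j\in I$, while some term is positive at $\xi_i(\tau_i')$. By the choice of $\Sigma_i$, a term that vanishes at $\xi_i(\tau_i)$ but not at $\xi_i(\tau'_i)$ must be a cone term with $\ell\in F_i$. Its $\beta_\ell$ is nonzero. If $\ell$ belonged to $F_j$ for another $j\in I$, then $\beta_\ell$ would vanish on two different rays, which is impossible. Thus (2) holds and $N\ge T(m,L)$. ∎

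Taking $m=2$ in part (i) shows that, for $n\ge4$, the logarithm in Corollary 1 cannot be removed without an assumption such as smoothness.

### 6.2 Ellipsoids

Let $q_1,\dots,q_m$ be quadratic polynomials with quadratic parts $y^\top H_iy$, where $H_i\succ0$, and with $q_i(0)<0$. Let $\mathcal E_i$ be the polar of $\{q_i\le0\}$, which is again an ellipsoid. We take $\mathcal K=\operatorname{conv}\bigcup_i\mathcal E_i$.

**Lemma 6.** *Let $V$ be a semialgebraic analytic manifold on which all $q_i$ vanish. There are a nonempty open subset $V'\subseteq V$, a point $y\in V'$, and nonnegative $C^2$ functions $D_1,\dots,D_N$ on $V'$ vanishing at $y$, such that each function*
$$y'\mapsto(y'-y)^\top H_i(y'-y)=-\nabla q_i(y)^\top(y'-y)\tag{10}$$
*on $V'$ is a nonnegative combination of the $D_\ell$.*

*Proof.* The equality in (10) is Taylor's formula with $q_i(y)=q_i(y')=0$.

For $y'\in V$, the function $f_{y'}(x)=1-x^\top y'$ is nonnegative on $\mathcal K$, so it has multipliers as in (8). The sets of admissible multipliers form a family definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal expansion of the real field, a definable family of nonempty sets has a definable selection, and a definable map is $C^2$ on each cell of a finite decomposition (van den Dries and Miller, 1996). We can thus choose multipliers $\mu_b(y')$ and $\beta_\ell(y')$ that are $C^2$ on a nonempty open set $V'$. After shrinking $V'$, each of them is identically zero or nowhere zero.

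Fix $y\in V'$. We have $\nabla q_i(y)^\top y>0$, and the point $x_i=\nabla q_i(y)/(\nabla q_i(y)^\top y)$ belongs to $\mathcal E_i$ with $f_y(x_i)=0$. Choose a feasible $\xi_i$ with $\pi(\xi_i)=x_i$. All terms of (8) for $f_y$ vanish at $\xi_i$. This has two consequences:

- If $\mu_b\not\equiv0$, then $\varphi_b(\xi_i)=0$.
- If $\beta_\ell\not\equiv0$, then $\alpha_\ell(\xi_i)=t_{i\ell}\rho_\ell$ with $t_{i\ell}\ge0$, where $\rho_\ell\in\mathcal L_{p_\ell}$ is independent of $i$ and $\beta_\ell(y)^\top\rho_\ell=0$.

Put $D_\ell(y')=\beta_\ell(y')^\top\rho_\ell$. When $\beta_\ell\equiv0$, put $D_\ell=0$ and $t_{i\ell}=0$. Evaluating (8) for $f_{y'}$ at $\xi_i$ gives
$$1-x_i^\top y'=\sum_\ell t_{i\ell}D_\ell(y').$$
The left side is a positive multiple of (10). ∎

**Theorem 4** (Optimality of Theorem 2). *Let $1\le m\le L$, and suppose that (i) $n\ge5$ or (ii) $n>m$. Then there are $L$ ellipsoids in $\mathbb R^n$ with contact number $m$ such that every sharp Hybrid Cone for their union has at least $m$ curved constraints. In case (ii), this holds on a nonempty open set of families.*

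*Proof.* It suffices to treat $L=m$, since further ellipsoids can be placed in the interior of the hull.

(i) Write $y=(x,X,w)$, where $x\in\mathbb R^2$, $X$ is a symmetric $2\times2$ matrix, and $w\in\mathbb R^{n-5}$. Choose pairwise nonparallel unit vectors $v_1,\dots,v_m\in\mathbb R^2$. For $\varepsilon>0$, set $Q_i=v_iv_i^\top+\varepsilon I$ and
$$q_i(y)=\operatorname{tr}\!\big(Q_i(xx^\top+\|X\|_F^2I-X)\big)+\|w\|^2.$$
These polynomials have positive definite quadratic parts. They are all negative at $(0,I/4,0)$, which we use as the origin when taking polars.

By the implicit function theorem, the equations $w=0$ and $X=xx^\top+\|X\|_F^2I$ define near $y=0$ a surface $\psi(x)=(x,X(x),0)$ with $X(x)=O(\|x\|^2)$. All $q_i$ vanish on it.

Call a tuple of $m$ matrices *reducible* if it lies in a cone generated by at most $m-1$ positive semidefinite matrices. Reducibility passes to limits: normalize the generators to trace one, so that the coefficients are bounded by the traces, and extract a convergent subsequence. The tuple $(v_iv_i^\top)$ is not reducible, because its entries span $m$ distinct extreme rays of the semidefinite cone. We can therefore fix $\varepsilon$ so that $(Q_i)$ is not reducible.

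The matrices $D\psi(x)^\top H_iD\psi(x)$ tend to $Q_i$ as $x\to0$. Restrict the surface to a neighbourhood $V$ of $\psi(0)$ on which this tuple is never reducible.

Now apply Lemma 6, and take Hessians in the coordinates $x$ at the point $y$. Each $D_\ell$ has a minimum there, so its Hessian is positive semidefinite. The Hessians of (10) are $2D\psi^\top H_iD\psi$, and they lie in the cone generated by these $N$ matrices. Hence $N\ge m$.

(ii) Choose $b\in\mathbb R^n$ with distinct nonzero entries summing to zero. Since $b^\perp$ contains the all-ones vector, it has a basis $w^1,\dots,w^{n-1}$ of positive vectors. Put
$$q_i(y)=\sum_jw^i_j(y_j^2-1),\qquad i\in[n-1],$$
and use the first $m$ polynomials to define the ellipsoids.

All $n-1$ polynomials vanish on the curve $\psi_j(t)=\sqrt{1+b_jt}$, and their gradients at $\psi(0)$ are independent. The first $n$ derivatives of $\psi$ at zero are nonzero multiples of the vectors $(b_j^k)_j$, $k\in[n]$. They are independent by the Vandermonde determinant.

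By the implicit function theorem, after any small perturbation of $q_1,\dots,q_m$ the common zero set still contains a short arc $V$ along which both independence properties hold. In particular, no subarc of $V$ lies in a hyperplane. The $m$ functions (10) are therefore linearly independent on $V'$. They lie in the span of $N$ functions, so $N\ge m$. Since polarity is continuous, this covers all small perturbations of the ellipsoids. ∎

**Remark 3.** Take $m=L$ in part (i). For these ellipsoids in $\mathbb R^5$, the $L$ cones kept by the union of Silvestre (2026) are optimal. By Corollary 1, arbitrarily small translations of the same ellipsoids reduce the number needed to at most five.

## 7 Reachable Sets of Switched Systems

Consider a system with $N_q\ge2$ modes,
$$x_{t+1}=A_{q_t}x_t+B_{q_t}w_t+f_{t,q_t},\qquad x_0\in\mathcal X_0,\quad w_t\in\mathcal W,$$
where the offsets $f_{t,q}\in\mathbb R^n$ are known. The reachable set at time $k$ is a union of $N_q^k$ leaves $\mathcal X^{\mathbf q}$, one for each mode sequence $\mathbf q$. If $\mathcal X_0$ is an ellipsoid, repeated use of the union of Silvestre (2026) produces at least $N_q^k$ curved constraints.

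These leaves cannot be translated independently, so Proposition 1 does not apply. Their contact number can nevertheless be bounded.

**Corollary 2.** *Let all $A_q$ be invertible and let $\mathcal X_0$ be an ellipsoid. For each $k$ and almost all offsets $(f_{t,q})$, the reachable set at time $k$ is a sharp Hybrid Cone with at most $N_q^{n-1}$ curved constraints if $\mathcal W$ is a polytope, and at most $(k+1)N_q^{n-1}$ if $\mathcal W$ is an ellipsoid.*

*Proof.* Each leaf is the sum of an ellipsoid and a compact convex set, so it is smooth. It has an $r$-cone description with $r=1$ or $r=k+1$, respectively. By Theorem 2, it remains to bound the contact number by $N_q^{n-1}$.

We claim that any set of more than $N_q^{s-1}$ sequences contains a *chain* $\mathbf q^0,\dots,\mathbf q^s$, in which each $\mathbf q^j$ with $j\ge1$ uses a time–mode pair that no earlier member uses. For $s=1$, take two different sequences. For larger $s$, choose a time at which the sequences do not all agree. More than $N_q^{s-2}$ of them use the most frequent mode at that time. Find a chain of $s$ members among those, and append a sequence that uses another mode.

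A contact number above $N_q^{n-1}$ thus gives a chain $\mathbf q^0,\dots,\mathbf q^n$ and a direction $u\in\mathbb S$ with
$$h_{\mathcal X^{\mathbf q^j}}(u)=h_{\mathcal X^{\mathbf q^0}}(u),\qquad j\in[n].$$
For fixed $u$, these equations are affine in the offsets. Equation $j$ contains an offset that occurs in no earlier equation. Its coefficient is $u^\top$ times a product of invertible matrices, so it is nonzero. The system therefore has rank $n$.

As $u$ ranges over a set of dimension $n-1$, the offsets that solve the system for some $u$ form a semialgebraic set of codimension at least one. There are finitely many chains, which completes the proof. ∎

The linear part of this representation still grows with the number of leaves.

## 8 Conclusion

A sharp union need not keep one cone for each operand. For one-cone leaves with contact number $m$, together with any polytopes, the worst-case number of curved constraints is exactly $T(m,L)$ when $n\ge2m$. For smooth one-cone leaves it is exactly $m$ when $n\ge5$ or $n>m$. The savings are paid for with generators and linear constraints, and we make no claim about solver times.

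Three questions remain open: i) whether $n-1$ cones always suffice for generic ellipsoids; ii) whether ellipsoids in special position can require unboundedly many cones in dimension three or four; and iii) how large the linear part in Theorem 2 must be.
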